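\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title[Optimal Chebyshev inequality with known supremum of PDF]{Optimal Chebyshev inequality: exact bounds outside convex neighborhoods of the mean with known supremum of PDF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We find the largest probability with which a random variable can fall outside an interval around its mean, given the variance and the supremum of the density outside the interval. For symmetric intervals this is the optimal form of an inequality of Nishiyama. In $\R^n$ we prove a family of determinant bounds. Their infimum, truncated at $1$, is exact for the complement of every open convex set containing the mean, and for every closed set whose classical Chebyshev bound is less than $1$. If the density has a given finite bound on each cell of a finite Borel partition, we characterize the possible probabilities of the cells up to closure. We also find the exact bound for an integer-valued variable outside a bounded integer interval containing its mean, given a bound on its mass function there.
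\end{abstract}
\maketitle

\section{Introduction}
Let $X$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and let $D_\epsilon\eqdef\{x: |x-\mu|\geq\epsilon\sigma\}$. Chebyshev's inequality states that
\begin{equation}
\Pr(D_\epsilon)\leq\frac{1}{\epsilon^2}.
\end{equation}
Cantelli found the corresponding sharp bound for half-lines, and Selberg \cite{selberg} found it for asymmetric intervals. Sharp versions under shape constraints such as unimodality and log-concavity are given in \cite{ion,grechuk}.

For a random vector in $\R^n$ with covariance matrix $\Sigma$, put $D_\epsilon\eqdef\{x:(x-\mu)^T\Sigma^{-1}(x-\mu)\geq\epsilon^2\}$. The bound then becomes $n/\epsilon^2$ \cite{chen}. Marshall and Olkin \cite{marshall} treated convex events, and more general events are handled by duality and semidefinite programming \cite{isii,bertsimas,vandenberghe}. None of these results uses the size of the density $f$.

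Nishiyama \cite{nishiyama} assumed in addition that $m_\epsilon\eqdef(\det\Sigma)^{1/2}\operatorname{ess\,sup}_{D_\epsilon}f$ is known. For $n=1$, he proved by maximum entropy estimates that
\begin{equation}\label{old1}
\Pr(D_\epsilon)\leq\alpha m_\epsilon,\qquad\text{where}\quad
\frac{\alpha^3}{2\pi e}+\frac{\epsilon\alpha^2}{e}+\epsilon^2\alpha=\frac{1}{m_\epsilon}.
\end{equation}
For general $n$ he proved
\begin{equation}\label{oldn}
\Pr(D_\epsilon)\leq\min\Bigl(\frac{n}{\epsilon^2},\,(2\pi e)^{\frac{n}{n+2}}m_\epsilon^{\frac{2}{n+2}}\Bigr).
\end{equation}
He also deduced a bound for integer-valued variables, and left the search for tighter bounds open. We know of no later improvement under his hypotheses.

Here we solve the underlying extremal problem, for $D_\epsilon$ and for much more general events.
\begin{itemize}
\item Theorem \ref{thm1} gives the exact bound outside any open interval containing the mean. In particular, the optimal form of \eqref{old1} has $12$ and $2$ in place of $2\pi e$ and $e$.
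\item Theorem \ref{thm2} gives the exact bound in $\R^n$ outside any open convex set containing the mean. It also covers every closed event whose classical Chebyshev bound is less than $1$. The answer has a closed form for $D_\epsilon$, and for bounded convex sets when the supremum is small.
\item Theorem \ref{thm3} treats any finite Borel partition with a finite bound for $f$ on each cell. It describes the closure of the set of possible cell probabilities.
\item Theorem \ref{thm4} gives the exact bound for integer-valued variables outside a bounded integer interval containing the mean.
\end{itemize}

Several ingredients are classical. Moment problems for bounded densities on the line go back to Markov; see \cite[Chapter VII]{krein} and Mallows \cite{mallows}. That theory bounds the distribution function, and the half-line case of Theorem \ref{thm1} should be regarded as a variant of it. Quadratic majorants and separation arguments are standard \cite{marshall,isii}. It is also known that uniform distributions on ellipsoids minimize $(\det\Sigma)^{1/2}\sup f$; see \cite{hensley} and \cite[Section III]{bobkov}.

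The additional step is to fill part of the complement of the event with artificial mass, up to the level of the known supremum. The best quadratic majorant is then explicit, and the bound is expressed by a determinant. A best choice of the filled part also produces an extremal distribution.

\section{Main Results}
\textbf{Notation.}
\begin{itemize}
\item PDF: probability density function. $E[\cdot]$: expectation. $\Pr(D)$: probability that the random variable lies in $D$.
\item All sets are Borel. $|A|$: Lebesgue measure. $\omega_n$: volume of the unit ball. $\delta_c$: unit mass at $c$. $t_+\eqdef\max(t,0)$.
\item $\|f\|_{\infty,D}$: essential supremum of $f$ on $D$. Bounds on densities and mass functions ($m$, $m_\epsilon$, $m_i$, $M$) are positive and finite.
\item $\Sigma$ is positive definite. $\Sigma'\preceq\Sigma$ means that $\Sigma-\Sigma'$ is positive semidefinite.
\item $\Q$: the functions $q(x)=(x-c)^TH(x-c)$ with $c\in\R^n$ and $H$ positive definite. An ellipsoid is a set $\{q<1\}$ with $q\in\Q$.
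\item $U(D,m)$: the supremum of $\int_Df$ over all PDFs with mean $\mu$, covariance matrix $\Sigma$ and $\|f\|_{\infty,D}\leq m$.
\item A bound is \emph{optimal} if it equals the supremum of the probability under the stated hypotheses.
\end{itemize}

\subsection{1-dimensional optimal Chebyshev's inequality}
We begin with two known facts and two approximation lemmas. They are stated in $\R^n$ for later use.

\begin{prop}(bathtub principle)\label{bath}\\
Let $q\in\Q$ and $B=D\cap\{q<r\}$. If $0\leq g\leq m$ a.e.\ on $D$ and $\int_Dg=m|B|$, then $\int_Dqg\geq m\int_Bq$.
\end{prop}
This follows by integrating $(q-r)(g-m\one_B)\geq0$ over $D$; see \cite[Theorem 1.14]{lieb}.

\begin{prop}(Lyapunov's convexity theorem)\label{lyap}\\
Let $D_0$ be bounded, let $0\leq g\leq m$ on $D_0$, and let $\varphi_1,\dots,\varphi_k\in L^1(D_0)$. There is a set $B\subset D_0$ with $m\int_B\varphi_i=\int_{D_0}\varphi_ig$ for all $i$.
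\end{prop}
See \cite{lindenstrauss} for a proof. We need it only for the following observation. Suppose that $\|f\|_{\infty,D}\leq m$ and $\int_Df>0$, and take a bounded $D_0\subset D$ with $\int_{D_0}f>0$. We can replace $f$ on $D_0$ by some $m\one_B$ without changing $\int_Df$ or any moment of order at most $2$. So our optimality statements for PDFs remain true if the supremum on $D$ is required to \emph{equal} $m$, as it is in \cite{nishiyama}.

\begin{lemma}(raising the covariance)\label{raise}\\
Let $f$ be a PDF with mean $\mu$ and covariance matrix $\Sigma'\preceq\Sigma$, and let $m>0$. Then $f$ is an $L^1$ limit of PDFs that have mean $\mu$ and covariance matrix $\Sigma$ and are bounded pointwise by $\max(f,m)$.
\end{lemma}
\begin{pf}
We may assume $\Sigma'\neq\Sigma$. Let $\gamma_\eta$ be the normal PDF with mean $\mu$ and covariance matrix $\Sigma'+(\Sigma-\Sigma')/\eta$. Since $f$ is a PDF, $\Sigma'$ is positive definite, so the determinant of this matrix tends to infinity as $\eta\downarrow0$. Thus $\gamma_\eta\leq m$ for small $\eta$, and the PDFs $(1-\eta)f+\eta\gamma_\eta$ have the required properties.
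\end{pf}

\begin{lemma}(removing an atom)\label{atom}\\
Let $K$ be open, let $\mu,c\in K$, and put $D=\R^n\setminus K$. Let $\nu=g\dd x+(1-s)\delta_c$ be a probability measure with $0\leq g\leq m$, mean $\mu$ and covariance matrix $\preceq\Sigma$. Then $U(D,m)\geq\nu(D)$.
\end{lemma}
\begin{pf}
For $0<\eta<1$, the measure $(1-\eta)\nu+\eta\delta_\mu$ has mean $\mu$ and covariance matrix $\preceq(1-\eta)\Sigma$. Spread each of its atoms uniformly over a small ball in $K$ centered at that atom. If the balls are small enough, the result is a PDF with mean $\mu$ and covariance matrix $\preceq\Sigma$. It equals $(1-\eta)g$ on $D$, so Lemma \ref{raise} gives $U(D,m)\geq(1-\eta)\nu(D)$. Let $\eta\downarrow0$.
\end{pf}

In the next theorem the right endpoint is the one nearer to the mean. The other case follows by reflection.

\begin{theorem}(1-dimensional optimal Chebyshev's inequality)\label{thm1}\\
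Let $X\in\R$ have mean $\mu$, variance $\sigma^2\in(0,\infty)$ and PDF $f$. Let $0<b\leq a<\infty$ and $D\eqdef\R\setminus(\mu-a\sigma,\mu+b\sigma)$, and suppose that $\sigma\|f\|_{\infty,D}\leq m$. Put
\[
\epsilon\eqdef\frac{a+b}{2},\qquad d\eqdef\frac{a-b}{2},\qquad\theta\eqdef\frac{2md}{1+2m\epsilon},
\]
\begin{equation}\label{V}
V(s)\eqdef\frac{s^3}{12m^2}+
\begin{cases}
\dfrac{s}{1-s}\Bigl(b+\dfrac{s}{2m}\Bigr)^2&(0\leq s<\theta),\\[3mm]
\dfrac{\epsilon s^2}{2m}+\epsilon^2s-\epsilon d\theta&(\theta\leq s\leq1).
\end{cases}
\end{equation}
Then $V$ is continuous and strictly increasing, and
\begin{equation}\label{main1}
\Pr(D)\leq s_*\eqdef\max\{s\in[0,1]:V(s)\leq1\}.
\end{equation}
This bound is optimal for all $a,b,m$. The same holds for $a=\infty$, with $\theta=1$ and $V(1)=\infty$.
\end{theorem}
\begin{pf}
By an affine change of variable we may assume $\mu=0$ and $\sigma=1$. For $a<\infty$ we have $\theta<1$ and
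\begin{equation}\label{theta}
d=\epsilon\theta+\frac{\theta}{2m}.
\end{equation}
Hence both expressions after the brace in \eqref{V} equal $\epsilon^2\theta(1-\theta)$ at $s=\theta$. It follows that $V$ is continuous and strictly increasing, with $V(0)=0$. For $a=\infty$ these properties are clear.

Let $0<s\leq1$, with $s<1$ if $a=\infty$. We claim that there are $c\in(-a,b)$ and $R>0$ such that
\[
\nu_s\eqdef m\one_{D\cap(c-R,c+R)}\dd x+(1-s)\delta_c
\]
is a probability measure with mean $0$ and variance $V(s)$.

Suppose first that $s<\theta$. Take
\[
c=-\frac{s}{1-s}\Bigl(b+\frac{s}{2m}\Bigr),\qquad R=b+\frac{s}{m}-c.
\]
For finite $a$, the condition $c-R\geq-a$ is equivalent to $\frac{s}{1-s}(b+\frac{1}{2m})\leq d$, and hence to $s\leq\theta$. Thus $c\in(-a,b)$, and the continuous part of $\nu_s$ has density $m$ on $[b,b+s/m)$. The mean is $0$ by the choice of $c$. The variance is
\[
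\frac{s^3}{12m^2}+s\Bigl(b+\frac{s}{2m}\Bigr)^2+(1-s)c^2=V(s).
\]

Suppose next that $s\geq\theta$. Take $c=-\epsilon\theta\in[-d,0]$ and $R=\epsilon+s/(2m)$. The interval $(-a,b)$ has half-length $\epsilon$, and by \eqref{theta} its midpoint is $-d=c-\theta/(2m)$. It is therefore contained in $(c-R,c+R)$, and the continuous part of $\nu_s$ has mass $2m(R-\epsilon)=s$. Subtracting the integrals over these two intervals and using \eqref{theta}, we find
\[
\int(x-c)\dd\nu_s=\epsilon\theta=-c,\qquad
\int(x-c)^2\dd\nu_s=\frac{2m}{3}(R^3-\epsilon^3)-\frac{\epsilon\theta^2}{2m}=V(s)+c^2.
\]
This proves the claim.

Now let $s=\Pr(D)$, which we may assume positive. If $a=\infty$, then $s<1$ because $E[X]=0$. Proposition \ref{bath} gives
\[
1+c^2\geq\int_D(x-c)^2f(x)\dd x\geq\int(x-c)^2\dd\nu_s=V(s)+c^2.
\]
So $V(s)\leq1$, which is \eqref{main1}. Conversely, $\nu_{s_*}$ has variance at most $1$, and Lemma \ref{atom} gives $U(D,m)\geq s_*$.
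\end{pf}

As $m\to\infty$, the two branches of the equation $V(s)=1$ become $s=1/(1+b^2)$ and $s=(1+d^2)/\epsilon^2$. These are the bounds of Cantelli and Selberg.

\begin{corollary}\label{cor1}
For $n=1$, $\epsilon>0$ and $m_\epsilon=\sigma\|f\|_{\infty,D_\epsilon}$,
\begin{equation}\label{sym}
\Pr(D_\epsilon)\leq\min\Bigl(1,\ \bigl(12m_\epsilon^2+8\epsilon^3m_\epsilon^3\bigr)^{1/3}-2\epsilon m_\epsilon\Bigr).
\end{equation}
For all $\epsilon$ and $m_\epsilon$, this bound is optimal and strictly smaller than \eqref{old1}.
\end{corollary}
\begin{pf}
Take $a=b=\epsilon$ and $m=m_\epsilon$. Then $\theta=0$ and $12m^2V(s)=(s+2\epsilon m)^3-(2\epsilon m)^3$, which gives \eqref{sym} and its optimality. The second entry of the minimum is $\beta m$, where $\beta>0$ and $\beta^3/12+\epsilon\beta^2/2+\epsilon^2\beta=1/m$. Since $12<2\pi e$ and $2<e$, we have $\beta<\alpha$.
\end{pf}

\begin{table}[ht]
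\centering
\begin{tabular}{c|ccccc}
$\epsilon$&Probability&Chebyshev&Bound \eqref{old1}&Corollary \ref{cor1}&Corollary \ref{cor5}\\ \hline
1&0.317&1&0.498&0.451&0.423\\
2&0.0455&0.250&0.153&0.140&0.101\\
3&0.00270&0.111&0.0412&0.0368&0.0254\\
4&0.0000633&0.0625&0.00558&0.00493&0.00364
\end{tabular}
\medskip
\caption{$\Pr(D_\epsilon)$ and its bounds for the normal distribution (rounded).}\label{tab}
\end{table}

In Table \ref{tab}, Corollary \ref{cor1} lowers \eqref{old1} by about ten percent, and no further gain is possible from the same data. The last column also uses the supremum of the PDF outside $D_\epsilon$.

\subsection{Multivariate optimal Chebyshev's inequality}
In this subsection $X\in\R^n$ has mean $\mu$ and covariance matrix $\Sigma$. For a bounded function $h\geq0$ with bounded support, define
\[
c_h\eqdef\frac{\mu+\int xh(x)\dd x}{1+\int h},\qquad
S_h\eqdef\Sigma+(\mu-c_h)(\mu-c_h)^T+\int(x-c_h)(x-c_h)^Th(x)\dd x.
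\]
If the measure $h\dd x$ is added to the law of $X$, then $c_h$ is the barycenter of the sum, and $S_h$ is its matrix of second moments about $c_h$. Consequently, for $q\in\Q$ with matrix $H$,
\begin{equation}\label{axis}
E[q(X)]+\int qh=\Tr(HS_h)+\Bigl(1+\int h\Bigr)q(c_h).
\end{equation}
For a bounded set $A$ and $h=m\one_A$, we write $c_A$ and $S_A$, and we define
\begin{align}
w_A&\eqdef\bigl((n+2)^n\omega_n^2m^2\det S_A\bigr)^{\frac{1}{n+2}},&\Phi(A)&\eqdef w_A-m|A|,\label{Phi}\\
q_A(x)&\eqdef\frac{w_A}{n+2}(x-c_A)^TS_A^{-1}(x-c_A),&\El_A&\eqdef\{q_A<1\}.
\end{align}
These depend only on $\mu$, $\Sigma$, $m$ and the moments of $A$ of order at most $2$.

We use the following elementary formulas for an ellipsoid $\El=\{q<1\}$ with center $c$ and matrix $H$:
\begin{equation}\label{ell}
|\El|=\frac{\omega_n}{\sqrt{\det H}},\qquad
\int_\El(x-c)(x-c)^T\dd x=\frac{|\El|}{n+2}H^{-1},\qquad
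\int_\El q=\frac{n|\El|}{n+2}.
\end{equation}

\begin{lemma}(filling a set)\label{fill}\\
Let $A$ be bounded.
\begin{enumerate}
\item[(i)] For $q\in\Q$,
\[
L(q,A)\eqdef E[q(X)]+m\int_{\R^n}(1-q)_+-m\int_A(1-q)\geq\Phi(A),
\]
with equality if and only if $q=q_A$.
\item[(ii)] We have $m|\El_A|=w_A$. The signed measure
\[
\nu_A\eqdef m(\one_{\El_A}-\one_A)\dd x+(1-\Phi(A))\delta_{c_A}
\]
has the same moments of orders $0,1,2$ as the law of $X$.
\end{enumerate}
\end{lemma}
\begin{pf}
By \eqref{ell} and \eqref{Phi}, $m|\El_A|=m\omega_n((n+2)/w_A)^{n/2}\sqrt{\det S_A}=w_A$.

Let $q$ have matrix $H$, and put $\lambda=m|\{q<1\}|/(n+2)$. By \eqref{axis} and \eqref{ell},
\[
L(q,A)+m|A|=\Tr(HS_A)+2\lambda+(1+m|A|)q(c_A).
\]
Consider the $n$ eigenvalues of $S_A^{1/2}HS_A^{1/2}$ together with two copies of $\lambda$. These $n+2$ positive numbers have sum $\Tr(HS_A)+2\lambda$ and product
\[
\frac{m^2\omega_n^2\det S_A}{(n+2)^2}=\Bigl(\frac{w_A}{n+2}\Bigr)^{n+2}.
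\]
By the AM-GM inequality the sum is at least $w_A$. Equality in (i) holds exactly when $q(c_A)=0$ and all these numbers equal $w_A/(n+2)$, that is, when $q=q_A$.

Finally, $\nu_A+m\one_A\dd x=m\one_{\El_A}\dd x+(1-\Phi(A))\delta_{c_A}$ has mass $1+m|A|$ and barycenter $c_A$. By \eqref{ell}, its matrix of second moments about $c_A$ is $S_A$. The law of $X$ plus $m\one_A\dd x$ has the same three properties. Subtracting $m\one_A\dd x$ proves (ii).
\end{pf}

For a set $K$ and $q\in\Q$, define
\[
J(q)\eqdef E[q(X)]+m\int_{\R^n\setminus K}(1-q)_+,\qquad
v(K,m)\eqdef\inf\{\Phi(A):A\subset K\text{ bounded}\}.
\]
Every bounded $A\subset K$ satisfies $\int_A(1-q)\leq\int_K(1-q)_+$. Hence
\begin{equation}\label{JL}
J(q)\leq L(q,A),\qquad\text{with equality if }A=K\cap\{q<1\}.
\end{equation}
Lemma \ref{fill} now gives $J(q_A)\leq\Phi(A)$ and $\Phi(K\cap\{q<1\})\leq J(q)$. Therefore
\begin{equation}\label{v}
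v(K,m)=\inf_{q\in\Q}J(q)=\inf_{\El\text{ ellipsoid}}\Phi(K\cap\El).
\end{equation}

\begin{lemma}(the best filling)\label{best}\\
Let $K$ be bounded.
\begin{enumerate}
\item[(i)] As a function of $(c,H)$, $J$ is continuous on $\Q$ and has compact sublevel sets.
\item[(ii)] There is a set $A$ with $A=K\cap\El_A$ and $\Phi(A)=v(K,m)$.
\item[(iii)] $v(K,m)$ is continuous in $m\in(0,\infty)$ and tends to $0$ as $m\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{pf}
(i) Continuity follows from the formula
\[
J(q)=\Tr(H\Sigma)+(\mu-c)^TH(\mu-c)+\frac{2m\omega_n}{(n+2)\sqrt{\det H}}-m\int_K(1-q)_+.
\]
The last integral is at most $|K|$, so each of the first three terms is bounded on a sublevel set. The first and third terms confine the eigenvalues of $H$ to a compact subset of $(0,\infty)$. The second term then bounds $c$.

(ii) By (i), $J$ has a minimizer $q$. Put $A=K\cap\{q<1\}$. Then
\[
v(K,m)\leq\Phi(A)\leq L(q,A)=J(q)=v(K,m).
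\]
The equality case of Lemma \ref{fill} gives $q=q_A$.

(iii) By \eqref{v}, $v(K,m)$ is an infimum of nonnegative affine functions of $m$. It is thus finite and concave on $(0,\infty)$, and so continuous. Also, $v(K,m)\leq\Phi(\emptyset)$, which tends to $0$ with $m$.
\end{pf}

Let $C(D)$ denote the classical Chebyshev bound of $D$, that is, the supremum of $\Pr(D)$ over all distributions with mean $\mu$ and covariance matrix $\Sigma$.

\begin{theorem}(Multivariate optimal Chebyshev's inequality)\label{thm2}\\
Let $X\in\R^n$ have mean $\mu$, covariance matrix $\Sigma$ and PDF $f$. Let $D=\R^n\setminus K$, and suppose that $\|f\|_{\infty,D}\leq m$. Then every bounded $A\subset K$ satisfies
\begin{equation}\label{main2}
\Pr(D)\leq\Phi(A)=\bigl((n+2)^n\omega_n^2m^2\det S_A\bigr)^{\frac{1}{n+2}}-m|A|.
\end{equation}
Suppose in addition that one of the following holds:
\begin{enumerate}
\item[(a)] $K$ is open and convex, and $\mu\in K$;
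\item[(b)] $D$ is closed and $C(D)<1$.
\end{enumerate}
Then for every $m>0$ the optimal bound is
\begin{equation}\label{exact}
U(D,m)=\min\Bigl(1,\ \inf_{\El\text{ ellipsoid}}\Phi(K\cap\El)\Bigr).
\end{equation}
\end{theorem}
\begin{pf}
For $q\in\Q$ we have
\[
\Pr(D)=\int_Dqf+\int_D(1-q)f\leq J(q).
\]
Taking $q=q_A$ proves \eqref{main2}. By \eqref{v}, it remains to prove $U(D,m)\geq\min(1,v(K,m))$.

In both cases $K$ is open and contains $\mu$. Indeed, if $\mu\in D$, the mixtures $(1-\eta)\delta_\mu+\eta N(\mu,\Sigma/\eta)$ show that $C(D)=1$.

Let $K_j=K\cap\{|x-\mu|<j\}$ and $s_j=\min(1,v(K_j,m))$. Since $K_j\subset K$, we have $s_j\geq\min(1,v(K,m))$. By Lemma \ref{best}(iii), there is $m_j\in(0,m]$ with $v(K_j,m_j)=s_j$. Let $A$ be the set given by Lemma \ref{best}(ii) for $K_j$ and $m_j$, and form $\El_A$, $c_A$ and $\nu_A$ with $m_j$ in place of $m$. Since $A=K_j\cap\El_A$,
\[
\nu_A=m_j\one_{\El_A\setminus K_j}\dd x+(1-s_j)\delta_{c_A}.
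\]
This measure is nonnegative. By Lemma \ref{fill}(ii), it is a probability measure with mean $\mu$ and covariance matrix $\Sigma$. Its continuous part has mass $s_j$ and is carried by $D\cup\{|x-\mu|\geq j\}$. By Markov's inequality, this part gives $D$ a mass of at least $s_j-j^{-2}\Tr\Sigma$.

We check that $c_A\in K$ for large $j$. In case (a), $c_A$ is the barycenter of $\delta_\mu+m_j\one_A\dd x$, a measure carried by the convex set $K$. In case (b), $c_A\in D$ would give $C(D)\geq\nu_A(D)\geq1-j^{-2}\Tr\Sigma$, which is false for large $j$.

Lemma \ref{atom} now gives $U(D,m)\geq s_j-j^{-2}\Tr\Sigma$ for large $j$. Letting $j\to\infty$ completes the proof.
\end{pf}

Case (b) includes every closed convex $D$ with $\mu\notin D$, as one sees from a separating hyperplane and Cantelli's inequality. So \eqref{exact} also gives the optimal form of the Marshall--Olkin inequality under a density bound. The next three corollaries evaluate \eqref{exact}.

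\begin{corollary}\label{cor2}
Let $K$ be bounded, open and convex, with $\mu\in K$. If $K\subset\El_K$ and $\Phi(K)\leq1$, then
\[
U(\R^n\setminus K,m)=\Phi(K).
\]
Both conditions hold if $w_K\leq\min(1,(n+2)/\Delta^2)$, where $\Delta$ is the diameter of $\Sigma^{-1/2}K$. In particular, they hold for all sufficiently small $m$.
\end{corollary}
\begin{pf}
Under the two conditions, $\nu_K$ is a probability measure with $c_K\in K$ and $\nu_K(\R^n\setminus K)=\Phi(K)$. Apply Lemma \ref{atom} and \eqref{main2}. Since $\Sigma\preceq S_K$ and $K$ is open, we have $q_K<w_K\Delta^2/(n+2)$ on $K$. Finally, $\Phi(K)\leq w_K$, and $w_K\to0$ as $m\downarrow0$.
\end{pf}

For example, let $\mu=0$ and $K=(-\epsilon,\epsilon)^n$. Without a density bound, this event was studied by Olkin and Pratt \cite{olkin}. For any $\Sigma$, the choice $A=K$ gives
\[
\Pr\bigl(\max_i|X_i|\geq\epsilon\bigr)\leq
\Bigl((n+2)^n\omega_n^2m^2\det\bigl(\Sigma+\tfrac13m2^n\epsilon^{n+2}I\bigr)\Bigr)^{\frac{1}{n+2}}-m(2\epsilon)^n.
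\]
This is optimal under the conditions of Corollary \ref{cor2}.

\begin{corollary}\label{cor3}
Let $\epsilon>0$ and $m_\epsilon=(\det\Sigma)^{1/2}\|f\|_{\infty,D_\epsilon}$. Then
\begin{equation}\label{ball}
\Pr(D_\epsilon)\leq\min\biggl(1,\ m_\epsilon\omega_n\Bigl[\Bigl(\epsilon^{n+2}+\frac{n+2}{m_\epsilon\omega_n}\Bigr)^{\frac{n}{n+2}}-\epsilon^n\Bigr]\biggr).
\end{equation}
For all $n$, $\epsilon$ and $m_\epsilon$, this bound is optimal and strictly smaller than \eqref{oldn}.
\end{corollary}
\begin{pf}
We may assume $\mu=0$ and $\Sigma=I$. Put $m=m_\epsilon$ and $K=\{|x|<\epsilon\}$, and define $R>\epsilon$ by $m\omega_n(R^{n+2}-\epsilon^{n+2})=n+2$. By \eqref{ell},
\[
S_K=\frac{m\omega_nR^{n+2}}{n+2}I,\qquad w_K=m\omega_nR^n,\qquad\El_K=\{|x|<R\}\supset K.
\]
So the second entry in \eqref{ball} is $\Phi(K)$, and \eqref{main2} gives the inequality. If $\Phi(K)\leq1$, Corollary \ref{cor2} gives optimality. Otherwise, decrease $m$ until $\Phi(K)=1$ and apply the same corollary.

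For the comparison, note that $\epsilon^2\Phi(K)<m\int_{\epsilon\leq|x|<R}|x|^2\dd x=n$. Subadditivity of $t\mapsto t^{n/(n+2)}$ gives $\Phi(K)\leq((n+2)^n\omega_n^2m^2)^{1/(n+2)}$. It remains to show $(n+2)^n\omega_n^2<(2\pi e)^n$. On the centered ball $B$ of radius $\sqrt{n+2}$, the average of $|x|^2$ is $n$. By Jensen's inequality,
\[
(2\pi)^{n/2}>\int_Be^{-|x|^2/2}\dd x\geq\omega_n(n+2)^{n/2}e^{-n/2},
\]
as required.
\end{pf}

When no closed form applies, the filling can be improved step by step. Each step gives a valid bound.

\begin{corollary}\label{cor4}
Let $K$ be bounded, let $A_0\subset K$, and put $A_{j+1}\eqdef K\cap\El_{A_j}$. The sequence $\Phi(A_j)$ is nonincreasing. If its limit $s$ is at most $1$, then $s=v(K,m)$. In that case $s$ is the optimal bound under (a) or (b) of Theorem \ref{thm2}.
\end{corollary}
\begin{pf}
Write $q_j=q_{A_j}$. By Lemma \ref{fill} and \eqref{JL},
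\[
\Phi(A_{j+1})\leq L(q_j,A_{j+1})=J(q_j)\leq L(q_j,A_j)=\Phi(A_j).
\]
By Lemma \ref{best}(i), a subsequence of $(q_j)$ converges to some $q\in\Q$, and $J(q)=s$. Put $A=K\cap\{q<1\}$. Along this subsequence $\one_{A_{j+1}}\to\one_A$ a.e., so $\Phi(A)=s=L(q,A)$. Hence $q=q_A$, and $A=K\cap\El_A$.

If $s\leq1$, then $\nu_A$ is nonnegative. For every $q'\in\Q$, Lemma \ref{fill}(ii) then gives $E[q'(X)]\geq m\int_{\El_A\setminus K}q'$. Therefore
\[
J(q')\geq m\int_{\El_A\setminus K}\bigl(q'+(1-q')_+\bigr)\geq m|\El_A\setminus K|=s.
\]
Now use \eqref{v}.
\end{pf}

If the PDF has a known bound on the whole space, no geometric assumption is needed. The case $k=2$ of the next theorem characterizes the optimal upper and lower bounds for an arbitrary event.

\begin{theorem}(optimal inequalities for a partition)\label{thm3}\\
Let $D_1,\dots,D_k$ be a partition of $\R^n$, and let $m_1,\dots,m_k\in(0,\infty)$. Let $\mathcal P$ be the set of vectors $(\int_{D_i}f)_{i\leq k}$, where $f$ is a PDF with mean $\mu$, covariance matrix $\Sigma$ and $\|f\|_{\infty,D_i}\leq m_i$ for all $i$. A probability vector $p$ lies in the closure of $\mathcal P$ if and only if
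\begin{equation}\label{main3}
\sum_{i=1}^k\frac{(p_i+m_i|A_i|)^{1+2/n}}{m_i^{2/n}}\leq(n+2)\,\omega_n^{2/n}(\det S_h)^{1/n},\qquad h=\sum_{i=1}^km_i\one_{A_i},
\end{equation}
for all bounded sets $A_i\subset\R^n\setminus D_i$.
\end{theorem}
\begin{pf}
Define the convex functions $\psi_i(w)=\frac{n}{n+2}(m_i\omega_n)^{-2/n}w^{1+2/n}$ for $w\geq0$. Then \eqref{main3} reads
\begin{equation}\label{psi}
\sum_i\psi_i(p_i+m_i|A_i|)\leq n(\det S_h)^{1/n}.
\end{equation}
If $q\in\Q$ has $\det H=1$ and $r\geq0$, the set $B=\{q<r\}$ has volume $\omega_nr^{n/2}$. By \eqref{ell},
\begin{equation}\label{tangent}
\psi_i(m_i|B|)=m_i\int_Bq,\qquad\psi_i'(m_i|B|)=r.
\end{equation}

\emph{Necessity.} By continuity it suffices to treat $p\in\mathcal P$, with PDF $f$. The function $g_i=f\one_{D_i}+m_i\one_{A_i}$ is at most $m_i$ and has integral $p_i+m_i|A_i|$. Take $q$ with center $c_h$ and matrix $H=(\det S_h)^{1/n}S_h^{-1}$. By \eqref{axis}, Proposition \ref{bath} and \eqref{tangent},
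\[
n(\det S_h)^{1/n}=\sum_i\int qg_i\geq\sum_i\psi_i(p_i+m_i|A_i|).
\]

\emph{Sufficiency.} Let $\mathcal G$ be the set of functions $g$ with $0\leq g\leq m_i$ a.e.\ on each $D_i$ and $\int(1+|x|^2)g<\infty$. Consider the convex set
\[
\mathcal C=\Bigl\{\Bigl(\bigl(\textstyle\int_{D_i}g\bigr)_{i\leq k},\ \int xg,\ \int xx^Tg+N\Bigr):g\in\mathcal G,\ N\succeq0\Bigr\}.
\]
We first show that $\mathcal C$ is closed. For a convergent sequence in $\mathcal C$, the corresponding functions $g_j$ are uniformly bounded, and so are the integrals $\int|x|^2g_j$. Pass to a subsequence with a weak-$*$ limit $g$ in $L^\infty$. This limit obeys the same pointwise bounds. We have $\int_{|x|>t}(1+|x|)g_j=O(1/t)$ uniformly in $j$, so the first two components converge to those of $g$. By truncation, $\int(u^Tx)^2g\leq\liminf_j\int(u^Tx)^2g_j$ for every $u\in\R^n$. So $g\in\mathcal G$, and the limit of the third component is $\int xx^Tg+N$ with $N\succeq0$.

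Let $p$ satisfy \eqref{main3}, and suppose that $(p,\mu,\Sigma+\mu\mu^T)\notin\mathcal C$. Strict separation gives a function $q(x)=x^THx+\ell^Tx$, with $H$ symmetric, and real numbers $r_i$ such that
\begin{equation}\label{sep}
E[q(X)]-\sum_ir_ip_i<\inf_{g\in\mathcal G}\sum_i\int_{D_i}(q-r_i)g.
\end{equation}
Here $H\succeq0$, because the separating functional is bounded below as $N\succeq0$ varies. Adding a small positive multiple of $|x|^2$ to $q$ preserves \eqref{sep}. Since $\sum p_i=1$, we may also add a common constant to $q$ and all the $r_i$. After multiplying by a positive number, we may thus assume $q\in\Q$ and $\det H=1$.

Put $B_i=\{q<r_i\}$. The choice $g=\sum m_i\one_{B_i\cap D_i}$ in \eqref{sep} gives
\[
E[q(X)]<\sum_i\Bigl(r_ip_i+m_i\int_{B_i\cap D_i}(q-r_i)\Bigr).
\]
Replacing a negative $r_i$ by $0$ leaves $B_i$ empty and preserves this inequality, so we may assume $r_i\geq0$. Put $A_i=B_i\setminus D_i$ and add $\int qh$ to both sides. By \eqref{tangent} and the convexity of $\psi_i$,
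\begin{align*}
E[q(X)]+\int qh&<\sum_i\Bigl(m_i\int_{B_i}q+r_i\bigl(p_i+m_i|A_i|-m_i|B_i|\bigr)\Bigr)\\
&\leq\sum_i\psi_i(p_i+m_i|A_i|).
\end{align*}
By \eqref{axis} and the AM-GM inequality, the left side is at least $\Tr(HS_h)\geq n(\det S_h)^{1/n}$. This contradicts \eqref{psi}.

Hence some $g\in\mathcal G$ is a PDF with cell probabilities $p$, mean $\mu$ and covariance matrix $\preceq\Sigma$. Lemma \ref{raise}, with $m=\min_im_i$, shows that $p$ lies in the closure of $\mathcal P$.
\end{pf}

\begin{corollary}\label{cor5}
Suppose that $(\det\Sigma)^{1/2}f$ is at most $m$ on $D_\epsilon$ and at most $M$ elsewhere. Put $u=\omega_n\epsilon^n$. Then $s=\Pr(D_\epsilon)$ satisfies $1-s\leq Mu$ and
\begin{equation}\label{two}
\frac{(s+mu)^{1+2/n}-(mu)^{1+2/n}}{m^{2/n}}+\frac{(1-s)^{1+2/n}}{M^{2/n}}\leq(n+2)\,\omega_n^{2/n}.
\end{equation}
Conversely, every $s\in[0,1]$ satisfying these two inequalities is a limit of such probabilities.
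\end{corollary}
\begin{pf}
Assume $\mu=0$ and $\Sigma=I$. The first inequality is clear. For \eqref{two}, take $D_1=D_\epsilon$, $A_1=D_2=\{|x|<\epsilon\}$ and $A_2=\emptyset$ in \eqref{main3}.

For the converse, let $g$ equal $m$ on a shell $\{\epsilon\leq|x|<R\}$ of volume $s/m$, equal $M$ on the centered ball of volume $(1-s)/M\leq u$, and vanish elsewhere. This PDF has mean $0$. By \eqref{ell}, its covariance matrix is $\lambda I$, where $\lambda\leq1$ is the left side of \eqref{two} divided by the right side. Apply Lemma \ref{raise} with the level $\min(m,M)$.
\end{pf}

For $n=1$, inequality \eqref{two} is
\[
\frac{s^3}{12m^2}+\frac{\epsilon s^2}{2m}+\epsilon^2s+\frac{(1-s)^3}{12M^2}\leq1.
\]
With $M=(2\pi)^{-1/2}$, this gives the last column of Table \ref{tab}.

\subsection{Application to discrete probability distributions}
The argument of Theorem \ref{thm1} can be carried out directly on $\Z$. This avoids the loss caused by passing to a piecewise constant PDF.

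Let $k_L\leq k_R$ be integers with $k_L\leq\mu\leq k_R$. Put $D\eqdef\Z\setminus[k_L,k_R]$ and $z\eqdef(k_L+k_R)/2$, and define
\[
c_-\eqdef\tfrac12\lfloor2\min(\mu,z)\rfloor,\qquad
c_+\eqdef\tfrac12\lceil2\max(\mu,z)\rceil,\qquad
\Gamma\eqdef\tfrac12\Z\cap[c_-,c_+].
\]
Note that $\Gamma\subset[k_L,k_R]$. For $c\in\Gamma$, let $\eta_c=0$ if $c\in\Z$ and $\eta_c=1/4$ otherwise. List the positive numbers $(k-c)^2-\eta_c$, $k\in D$, with multiplicity, as $d_{c,1}\leq d_{c,2}\leq\cdots$. Define
\[
W_c(s)\eqdef m\sum_{i=1}^{j}d_{c,i}+(s-jm)\,d_{c,j+1},\qquad j=\lfloor s/m\rfloor.
\]
This is an increasing piecewise linear bijection of $[0,\infty)$ onto itself.

\begin{theorem}(discrete optimal Chebyshev's inequality)\label{thm4}\\
Let $Y\in\Z$ have mean $\mu\in[k_L,k_R]$ and finite variance $\sigma^2$, and suppose that its mass function is at most $m$ on $D$. Then
\begin{equation}\label{main4}
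\Pr(D)\leq\min\Bigl(1,\ \min_{c\in\Gamma}W_c^{-1}\bigl(\sigma^2+(\mu-c)^2-\eta_c\bigr)\Bigr).
\end{equation}
The right side is the supremum of $\Pr(D)$ over all such $Y$.
\end{theorem}
\begin{pf}
Fix $s\in[0,1]$ and a real $c\in[c_-,c_+]$. Consider the probability mass functions $p$ that are at most $m$ on $D$ and give $D$ mass $s$. Let $\Pi_c$ be the set of those that minimize $\sum_k(k-c)^2p(k)$. Moving mass closer to $c$ lowers this sum. So the minimizers put mass $1-s$ on the integers nearest to $c$, which lie in $[k_L,k_R]$, and fill the points of $D$ to height $m$ in order of distance from $c$. Mass may be shared freely among tied points, subject to the bound on $D$. Thus $\Pi_c$ is nonempty and convex, and its elements have finite support. For $c\in\Gamma$, the minimum is $W_c(s)+\eta_c$.

Taking $s=\Pr(D)$, we obtain
\[
W_c(s)+\eta_c\leq E[(Y-c)^2]=\sigma^2+(\mu-c)^2
\]
for every $c\in\Gamma$. This proves \eqref{main4}.

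Now let $s$ be the right side of \eqref{main4}. The means of the elements of $\Pi_c$ form an interval $I_c$. Two distinct integers can be equidistant from $c$ only if $c\in\frac12\Z$. Hence, if $c$ and $c+\frac12$ belong to $\Gamma$, then $\Pi_{c+1/4}\subset\Pi_c\cap\Pi_{c+1/2}$. It follows that $\bigcup_{c\in\Gamma}I_c$ is an interval.

Since $c_-\leq z$, the reflection $k\mapsto2c_--k$ maps $\{k>k_R\}$ into $\{k<k_L\}$. Take the element $p\in\Pi_{c_-}$ that resolves every tie in favor of the left point. Then $p(k)\leq p(2c_--k)$ for all $k>c_-$, so its mean is at most $c_-\leq\mu$. In the same way, some element of $\Pi_{c_+}$ has mean at least $c_+\geq\mu$. Consequently, there are $c\in\Gamma$ and $p\in\Pi_c$ with mean exactly $\mu$. The variance of this $p$ is
\[
\tau^2=W_c(s)+\eta_c-(\mu-c)^2\leq\sigma^2.
\]
For a large integer $N$, put $\lambda=(\sigma^2-\tau^2)/N^2$ and
\[
p_N(k)=(1-\lambda)p(k)+\frac{\lambda}{2}\bigl(p(k-N)+p(k+N)\bigr).
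\]
This mass function has mean $\mu$ and variance $\sigma^2$. For large $N$, its three terms have disjoint supports and $\lambda\leq m$, so $p_N\leq m$ on $D$. The mass that $p_N$ gives to $D$ tends to $s$.
\end{pf}

If $D=\{k\in\Z:|k-\mu|\geq t\}$ with $t\geq1$, then $k_L\leq\mu\leq k_R$ and $|z-\mu|<1/2$. So only the centers $\lfloor2\mu\rfloor/2$ and $\lceil2\mu\rceil/2$ occur in \eqref{main4}. As an example, take the Poisson distribution with mean $4$, with $t=5$ and $m=p(9)$. The probability is $0.0214$. Chebyshev's inequality gives $0.160$, Theorem 3 of \cite{nishiyama} (with $\epsilon\sigma_f=9/2$ in its notation) gives $0.121$, and \eqref{main4} gives $0.0964$.

\section{Conclusion}
Corollaries \ref{cor1} and \ref{cor3} replace the bounds \eqref{old1} and \eqref{oldn} by the optimal ones for all values of the parameters. They are special cases of one determinant formula. This formula is exact outside every open convex set containing the mean, and for every closed event whose classical Chebyshev bound is less than $1$. Related arguments settle finite partitions with a finite density bound on each cell, and integer-valued variables outside a bounded integer interval containing the mean.

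We have not estimated the rate of convergence in Corollary \ref{cor4}. It would also be interesting to know whether filling gives explicit bounds when higher moments are prescribed.

\end{document}
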